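# Acyclicity Is the Strongest Constraint a Compact Embedding of Hierarchies Can Enforce

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric embeddings of directed graphs build rules such as transitivity into the model, while source and target vectors impose no rules. We ask which rules can be guaranteed, by any geometry, without losing the compactness of vectors. We prove that a compact model which represents all transitive acyclic graphs of low vector dimension must also represent *all* acyclic graphs of low vector dimension, on polynomially fewer vertices. Thus acyclicity, which costs one parameter per vertex, is the strongest guarantee such a model can give. Excluding even one acyclic pattern raises the cost from $O(\log n)$ to $n^{1/2-\varepsilon}$ bits per vertex, or from $O(1)$ to polynomially many real parameters. For graphs with cycles we prove two complete dichotomies. An induced pattern can be excluded cheaply exactly when it has two vertices. A finite set of homomorphic patterns can be excluded cheaply exactly when it reduces to trees and the 2-cycle. Finally, we show that a binary code model with transitive components needs $\Theta(\log n)$ codes to match vectors, whereas two codes suffice for Gumbel boxes.

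## 1 Introduction

Taxonomies, citation networks and dependency graphs are directed, and much is known about them before any edge is observed. If sparrows are birds and birds are vertebrates, then sparrows are vertebrates, and no chain of such inclusions returns to its start. An embedding model can *guarantee* a rule of this kind, so that it holds at every value of the parameters. Containment of orthants [27], boxes [28], cones [14] or disks [26] guarantees transitivity. Separate source and target vectors guarantee nothing, but represent many graphs in few dimensions [8, 16].

Zhang, Boratko, Musco and McCallum [29] studied this tension for boxes. They showed that Gumbel boxes [11] cannot model a chordless cycle, and introduced binary codes to remove the obstruction. The first limitation they list is that the added flexibility may weaken the bias toward transitivity. Is this tension peculiar to boxes? Could a better geometry guarantee transitivity, or some useful part of it, and still be as compact as vectors on the graphs that obey the rule?

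Existing lower bounds do not decide this. Some concern a single geometry [12]. Others count graphs [3, 16], and so apply to vectors as well. For the class of all partial orders, linear label length is necessary and sufficient whether or not the decoder is transitive [5, 9]. The closest results we know concern finite undirected targets. Fox and Zhao [13] bound the size of a triangle-free target for approximate homomorphisms, using graphs with an independent coordinate for each triangle. Bastide et al. [4] prove exponential lower bounds for minor-free graphs containing all planar graphs. Neither treats real parameters or determines which constraints can be enforced.

We make three contributions.

- We prove that a compact model which matches vectors on hierarchies cannot exclude any acyclic pattern. This holds for every finite-precision or algebraic decoder, even if it has learned shared weights and may make $n^{2-\varepsilon}$ errors (Theorem 1).
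- We classify two general families of constraints on graphs with cycles. For example, forbidding all cycles is cheap, while forbidding only the short ones is expensive (Theorem 3).
- We determine the number of transitive codes needed to match vectors, up to a constant factor. We also show that Gumbel boxes, whose transitivity is soft, match vectors on every directed graph with two codes (Theorems 4 and 5).

## 2 Background

Graphs $G=(\mathcal V,\mathcal E)$ are finite and directed, without loops. Opposite edges are allowed. A *hierarchy* is a transitive directed acyclic graph (DAG). We write $[n]=\{1,\dots,n\}$.

### 2.1 Vector Dimension

The *vector dimension* $\operatorname{vdim}(G)$ is the least $r$ for which there are $\mathbf s_u,\mathbf t_u\in\mathbb R^r$ with

$$(u,v)\in\mathcal E\iff \mathbf s_u\cdot\mathbf t_v>0\qquad(u\ne v).$$

Equivalently, it is the least rank of a matrix whose positive off-diagonal entries are the edges. It does not increase on passing to an induced subgraph.

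### 2.2 Models and Their Size

A *model* $\mathcal M$ consists of a nonempty set $X$ of vertex parameters, a nonempty set $\Theta$ of shared parameters, and decoders $R_\theta:X\times X\to\{0,1\}$ for $\theta\in\Theta$. An *embedding* of $G$ is a choice of $\theta$ and of $\phi:\mathcal V\to X$. An *error* is an ordered pair $u\ne v$ with $R_\theta(\phi(u),\phi(v))\ne\mathbf 1[(u,v)\in\mathcal E]$. We say that $\mathcal M$ *models* $G$ if some embedding has no errors. For an energy model, $R_\theta$ compares the energy with a threshold included in $\theta$.

We consider two kinds of model.

**Finite models** have $|X|\le2^b$ and $|\Theta|\le2^g$, where $b\ge1$. The decoder is arbitrary. Their *size* is $b^2+g$.

**Algebraic models** have $X\subseteq\mathbb R^d$ and $\Theta\subseteq\mathbb R^g$. The signs of $p$ polynomials in $x$ determine whether $x\in X$, and the signs of $p$ polynomials in $(\theta,x,y)$ determine $R_\theta(x,y)$. All have degree at most $D$, and $d,p,D\ge1$. Their *size* is $(d^3+dg)\log_2^2(2pD)$.

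Every model with finite-precision parameters is finite. Vectors, thresholded box volumes, and containment of boxes or balls are algebraic with unlimited precision. A decoder performing $W$ additions, multiplications and comparisons, such as a ReLU network, has $\log(2pD)=O(W)$.

### 2.3 Hard Biases

A *hard bias* is a class $\mathcal P$ of graphs closed under isomorphism and induced subgraphs. A model *enforces* $\mathcal P$ if every graph it models lies in $\mathcal P$. It is *$(r,n)$-complete* for $\mathcal P$ if it models every $G\in\mathcal P$ with at most $n$ vertices and $\operatorname{vdim}(G)\le r$.

We call $\mathcal P$ **free** if, for every $r$, one algebraic model enforces $\mathcal P$ and is $(r,n)$-complete for all $n$, with $d=2r+O(1)$, $g=0$, $p=O(1)$ and $D=2$. The constants may depend on $\mathcal P$.

We call $\mathcal P$ **expensive** if, for every $\varepsilon\in(0,1)$, there is an $r$ with the following property. For all large $n$, every finite or algebraic model that enforces $\mathcal P$ and is $(r,n)$-complete has size greater than $n^{1-\varepsilon}$.

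### 2.4 Box Embeddings

We use the models of [29]. Fix temperatures $\tau>0$ and $\nu\ge0$, and put

$$\psi(z)=\tau\ln(1+e^{z/\tau}),\qquad f(w)=\ln\big(\nu\ln(1+e^{w/\nu})\big),$$

with $f(w)=\ln\max(w,0)$ when $\nu=0$. In each dimension, a vertex $v$ has endpoints $v^-,v^+$ and width $w_v=v^+-v^-$. The G-Box energy of $(u,v)$ is the sum over dimensions of

$$e(u,v)=f(w_v)-f\big(w_v-\psi(v^+-u^+)-\psi(u^--v^-)\big).\tag{1}$$

In GBC-Box, each of $k$ binary codes selects a set of dimensions, and the energy is the least of the $k$ resulting sums. Both models predict an edge when the energy is below a threshold $T$.

## 3 Limitations of Hard Biases

### 3.1 Hierarchies

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $H$ be a DAG on $h$ vertices, where $2\le h\le n^{\varepsilon^2/2000}$. Suppose that a finite or algebraic model $\mathcal M$ of size at most $n^{1-\varepsilon}$ cannot model $H$. Then there is a hierarchy $G$ with at most $n$ vertices, at most $h$ levels, and*

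$$\operatorname{vdim}(G)\le\operatorname{vdim}(H)+105/\varepsilon,$$

*such that every embedding of $G$ in $\mathcal M$ makes more than $n^{2-\varepsilon}$ errors.*

So capacity for hierarchies forces capacity for acyclic graphs with no transitivity at all. The proof is in Section 4.3. It draws $G$ from an explicit distribution that does not depend on $\mathcal M$.

**Corollary 2.** *Acyclicity is free. Every hard bias that contains all hierarchies and omits some DAG is expensive.*

*Proof.* Give each vertex one extra number $c_u$, and predict $(u,v)$ when $\mathbf s_u\cdot\mathbf t_v>0$ and $c_u<c_v$. This enforces acyclicity, and taking $c$ from a topological order gives completeness. For the second claim, apply Theorem 1 to an omitted DAG. □

For example, let $H$ be the path $1\to2\to3$. We obtain three-level hierarchies of vector dimension at most $107/\varepsilon$ that defeat every containment geometry of size at most $n^{1-\varepsilon}$. Without shared parameters, such a geometry needs more than $n^{(1-\varepsilon)/2}$ bits per vertex. With real parameters and $pD\le n^{O(1)}$, it needs $n^{(1-\varepsilon)/3-o(1)}$ of them. Yet all these hierarchies are induced subgraphs of one graph on at most $n^4$ vertices, so an unconstrained decoder needs only $\lceil4\log_2n\rceil$ bits.

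The exponent of the size bound is optimal for finite models. By Fact 1 in Appendix A, there are $2^{O(rn\log n)}$ hierarchies on $[n]$ of vector dimension at most $r$. Let $\theta$ name one of them and let $X=[n]$. This model enforces transitivity, is $(r,n)$-complete for hierarchies, and has size $O(rn\log n)$.

### 3.2 Cycles and Other Patterns

A *homomorphism* is a map of vertices that sends edges to edges. Let $\mathcal F$ be a finite family of weakly connected graphs, each with an edge. Write $\operatorname{Forb}(\mathcal F)$ for the graphs that receive no homomorphism from a member of $\mathcal F$.

Call $\mathcal F$ *reduced* if every homomorphism from a member to a member, including itself, is an isomorphism. Every family can be reduced without changing $\operatorname{Forb}(\mathcal F)$. To do so, replace each member by its core (its smallest retract), and then repeatedly discard a member that receives a homomorphism from another.

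**Theorem 3.**

*(a) Let $H$ have at least two vertices. The class of graphs with no induced copy of $H$ is free if $H$ has two vertices, and expensive otherwise.*

*(b) Let $\mathcal F$ be reduced. Then $\operatorname{Forb}(\mathcal F)$ is free if every member is an oriented tree or the 2-cycle, and expensive otherwise.*

In particular, for each fixed $\ell\ge3$ it is expensive to forbid directed cycles of length at most $\ell$ while allowing longer ones. The dividing lines parallel those for polynomial property testing, due to Gishboliner [15] for (a) and to Alon and Shapira [2] for a single pattern in (b). The proof is in Section 4.4.

## 4 Method

### 4.1 Motivation

We build a large graph containing so many copies of $H$ that they cover an $n^{-O(\varepsilon)}$ fraction of all vertex pairs. A random set of $n$ vertices meets many copies in two vertices, but meets none in three. The sample can therefore obey a rule that $H$ violates.

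A small model cannot take advantage of this. We show that if it fits the sample, then it fits almost all pairs of the large graph, and hence an entire copy of $H$.

The use of lattice points on a sphere goes back to Behrend [7] and Ruzsa and Szemerédi [23]. Alon [1] adapted it to general patterns in property testing. The step from the sample to the whole graph adapts the best-response argument of Goldreich, Goldwasser and Ron [17] to real-valued labels.

### 4.2 Definition

Let $H$ be any graph on $[h]$, with $\varepsilon,n,h$ as in Theorem 1. Set

$$t=\lceil100/\varepsilon\rceil,\qquad L=\lceil n^{3/t}\rceil,\qquad N=(2hL)^t,\qquad m=\lfloor n/h\rfloor.$$

By pigeonhole, there is a positive integer $\rho$ such that $Z=\{z\in[L]^t:\|z\|^2=\rho\}$ has at least $L^{t-2}/t$ elements.

For $i\in[h]$, *layer* $i$ is $V_i=\{i\}\times[2hL]^t$. It has $N$ vertices. For $u=(i,x)$ and $v=(j,y)$, define

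$$\Delta(u,v)=\rho(i-j)^2-\|x-y\|^2.$$

This matrix is symmetric and integer-valued. Expanding the squares shows that its rank is at most $t+3$. A pair $u\ne v$ is *tight* if $\Delta(u,v)=0$, which forces $i\ne j$.

A *host for $H$* is a graph $\Gamma$ on $V_1\cup\dots\cup V_h$ in which a tight pair $(u,v)$ is an edge exactly when $(i,j)$ is an edge of $H$. The other pairs are unrestricted.

A *ray* is a set $\{(i,x+iz):i\in[h]\}$ with $x\in[hL]^t$ and $z\in Z$. All its pairs are tight, so it induces $H$ in every host. Two vertices of a ray determine $x$ and $z$, so different rays share no pair. The number of rays is at least

$$(hL)^tL^{t-2}/t=\delta N^2,\qquad\text{where}\quad\delta=\frac1{t(4h)^tL^2}.\tag{2}$$

The *sample* $S$ consists of $m$ independent uniform draws from each layer. It is *generic* if the draws are distinct and no three of them in three different layers are collinear in $\mathbb R^{1+t}$.

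**Proposition 1.** *Let $\Gamma$ be a host for $H$, and let $\mathcal M$ be a finite or algebraic model of size at most $n^{1-\varepsilon}$ that cannot model $H$. With probability at least $0.99$, the sample is generic and every embedding of $\Gamma[S]$ in $\mathcal M$ makes more than $n^{2-\varepsilon}$ errors.*

The proof is in Appendices A–C. We use genericity through the following lemma.

**Lemma 1.** *A generic sample contains no vertices $u_1,\dots,u_\ell$, with $\ell\ge3$ and in strictly increasing layers, such that $\Delta(u_a,u_{a+1})\ge0$ for all $a<\ell$ and $\Delta(u_1,u_\ell)\le0$. In particular, it contains no three pairwise tight vertices.*

*Proof.* Writing $u_a=(i_a,x_a)$, we would have

$$\|x_\ell-x_1\|\le\sum_{a<\ell}\|x_{a+1}-x_a\|\le\sqrt\rho\,(i_\ell-i_1)\le\|x_\ell-x_1\|.$$

Equality holds throughout. Hence all steps $x_{a+1}-x_a$ have the same direction, and their lengths are $\sqrt\rho\,(i_{a+1}-i_a)$. The vertices are therefore collinear, a contradiction. □

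### 4.3 Hierarchies

*Proof of Theorem 1.* Number the vertices of $H$ in topological order. For $u\in V_i$ and $v\in V_j$, make $(u,v)$ an edge of $\Gamma$ exactly when

$$i<j\quad\text{and}\quad\Big[\Delta(u,v)>0,\ \text{ or }\ \Delta(u,v)=0\text{ and }(i,j)\in\mathcal E(H)\Big].$$

This is the order given by light cones, with $H$ deciding the pairs on their boundaries. It is a host for $H$, it is acyclic, and its directed paths have at most $h$ vertices.

Suppose that $u\to v\to w$ but $(u,w)$ is not an edge. Then $\Delta(u,v)\ge0$, $\Delta(v,w)\ge0$ and $\Delta(u,w)\le0$. By Lemma 1 this cannot occur in a generic sample, so such a sample induces a hierarchy.

Let $\alpha$ be a matrix of rank $\operatorname{vdim}(H)$ representing $H$, scaled so that all $|\alpha_{ij}|\le1/4$. For large $K$, consider the score

$$\Delta(u,v)+\alpha_{ij}-K^{\,i-j+1/2}.$$

If $i\ge j$, it is negative. If $i<j$, the last term has magnitude at most $K^{-1/2}$, which is less than $1/4$ and less than every positive entry of $\alpha$. Since $\Delta$ is an integer, the score is positive exactly on the edges of $\Gamma$. Its rank is at most $\operatorname{vdim}(H)+t+4$, and $t+4\le105/\varepsilon$. Proposition 1 now supplies $G=\Gamma[S]$. □

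### 4.4 Cycles and Other Patterns

*Proof of Theorem 3.* **Free cases.** Let $A(u,v)$ be the condition $\mathbf s_u\cdot\mathbf t_v>0$. A pair of vertices has one of three *types*: empty, one-way or mutual. These are excluded, respectively, by predicting $(u,v)$ when

$$A(u,v)\vee\neg A(v,u),\qquad A(u,v)\wedge A(v,u),\qquad A(u,v)\wedge\neg A(v,u).$$

Each rule agrees with $A$ on graphs that lack the excluded type. This proves the free case of (a).

For (b) we use tree duality [20, 22]. For every oriented tree $F$, there is a finite directed graph $D_F$ such that a graph receives no homomorphism from $F$ exactly when it has a homomorphism to $D_F$. For each tree $F\in\mathcal F$, give every vertex a coordinate naming a vertex of $D_F$. Predict $(u,v)$ when $A(u,v)$ holds and the named vertices form an edge in every $D_F$. If $\mathcal F$ contains the 2-cycle, also require $\neg A(v,u)$. This model enforces $\operatorname{Forb}(\mathcal F)$ and is complete for it.

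**Hosts for the expensive cases.** We fill the non-tight pairs from a *background* on $V_1\cup\dots\cup V_h$. The background is the empty graph, the complete graph, or a transitive tournament that lists the layers as blocks in a chosen order. Each is represented by a matrix $\beta$ of rank at most two with no off-diagonal zeros.

If $\alpha$ represents $H$, then $\Delta(u,v)^2\beta_{uv}+\eta\alpha_{ij}$ represents the host for small $\eta>0$. The host thus has vector dimension at most $2(t+3)^2+h$, independently of $n$. By Proposition 1, it suffices to choose $H$ outside the class, and a background for which generic samples lie inside it. The choices follow the approach of [1, 2, 15].

**Part (a).** Let $h\ge3$. We show that any induced copy of $H$ in the host contains three pairwise tight vertices, and then Lemma 1 applies.

Suppose some three vertices of $H$ span no pair of one of the types. Use the background of that type. In any copy of $H$, the three pairs on those vertices must be tight.

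Otherwise every triple has all three types. The pairs at a vertex then have distinct types, so $h\le4$. Use a tournament background. All empty and mutual pairs of the host are then tight, and join layers that have that type in $H$.

If $h=3$, name the vertices so that $ab$ is empty and $bc$ is mutual. Order the layers so that the background reverses the edge between $a$ and $c$. Only vertices of $V_b$ lie in both an empty and a mutual pair. So any copy sends $a,b,c$ to their own layers, and its one-way pair must be tight as well.

If $h=4$, we may take $ab,cd$ empty, $ac,bd$ mutual, and $ad,bc$ one-way. Order the layers so that the background agrees with $H$ on $ad$ and disagrees on $bc$. Following the empty and mutual pairs shows that any copy has one vertex $a',b',c',d'$ in each respective layer.

The type of the pair formed by the tails of the two one-way edges is an isomorphism invariant. It changes when exactly one of those edges is reversed. Since $a'd'$ is oriented as in $H$, so is $b'c'$, which must therefore be tight. Thus $a',b',c'$ are pairwise tight.

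**Part (b).** Choose $H\in\mathcal F$ that is neither an oriented tree nor the 2-cycle. Its underlying simple graph contains a cycle. Otherwise that graph would be a tree, and $H$ would retract onto one of its mutual pairs, contradicting reducedness. Number the vertices so that the cycle is $1,2,\dots,\ell$, with $\ell\ge3$, and use the empty background.

The map sending each vertex to its layer is a homomorphism $\Gamma[S]\to H$. Suppose some $F\in\mathcal F$ maps to $\Gamma[S]$. The composite $F\to H$ is then an isomorphism. Hence $S$ contains vertices $u_i\in V_i$ that are tight along every edge of $H$. For a generic sample, $u_1,\dots,u_\ell$ contradict Lemma 1. □

## 5 Representational Capacity of Binary Codes

### 5.1 Transitive Codes

A binary code model predicts a union of simpler relations. One might hope to keep each of these relations transitive and recover flexibility from the union. Say that a model has *$k$ transitive codes* if every $R_\theta$ is a union of $k$ transitive relations on $X$.

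**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and an integer $r\ge8+105/\varepsilon$. The least $k$ for which some model of size at most $n^{1-\varepsilon}$ has $k$ transitive codes and is $(r,n)$-complete for hierarchies is $\Theta(\log n)$.*

*Proof.* For the upper bound, append to the vectors of each vertex the $\lceil\log_2n\rceil$ bits of its position in a topological order. Code $j$ predicts $(u,v)$ when $\mathbf s_u\cdot\mathbf t_v>0$, bit $j$ of $u$ is zero, and bit $j$ of $v$ is one. This relation has no two-step path, so it is transitive. Every edge is predicted by the code of the most significant differing bit. The model is algebraic of polylogarithmic size.

For the lower bound we use the incidence graph of Suk and Tomon [25], and repeat their short argument. Let $q=\lfloor n^{\varepsilon^2/8000}\rfloor$. The $q^4$ vertices of $H$ are the triples $(x,a,b)\in[q]\times[q]\times[q^2]$. Each is viewed as the line with slope $a$ and intercept $b$, together with its point at abscissa $x$. Put

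$$(x,a,b)\to(x',a',b')\iff x<x',\quad a<a',\quad ax'+b=a'x'+b'.$$

This is a DAG. It has no transitive triangle $u\to v\to w$, $u\to w$, because the distinct lines of $u$ and $v$ would both contain the distinct points of $v$ and $w$.

There are $q^3$ lines and at most $2q^3$ points. Take a set $I$ of more than $3q^3$ vertices. Mark its leftmost member on each line and its steepest member at each point. Some member is unmarked. Then $I$ has a member further left on that member's line and a steeper member at that member's point, and these two form an edge. Hence $H$ has chromatic number at least $q/3$.

The score

$$\tfrac12-(ax'+b-a'x'-b')^2-25^{\,x-x'+1/2}-25^{\,a-a'+1/2}$$

is positive exactly on edges. Its first two terms form a quadratic polynomial in $(a,b)$, so $\operatorname{vdim}(H)\le6+2=8$. By Theorem 1, the model must model $H$.

Since $H$ has no transitive triangle, no code contains a two-step path of $H$. Color each vertex by the set of codes in which it has an incoming edge. An edge $(u,v)$ in code $j$ puts $j$ in the color of $v$ but not in that of $u$. The coloring is proper, so $2^k\ge q/3$. □

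### 5.2 Gumbel Boxes

Gumbel boxes do not enforce transitivity. The restriction on cycles proved in [29] holds in every DAG, so Corollary 2 leaves room for these models to match vectors. They do.

**Theorem 5.** *Let $\tau>0$, $\nu\ge0$ and $r=\operatorname{vdim}(G)$. If $G$ is a DAG, then G-Box models $G$ in $r+3$ dimensions. For arbitrary $G$, GBC-Box with two codes models $G$ in $2r+6$ dimensions.*

The proof is in Appendix D. The earlier bounds [10, 29] depend on the maximum degree and the number of vertices. This one compares boxes with the best vector embedding of the same graph.

### 5.3 Limitations

Our results concern worst-case capacity. They make no claim about training, and the constants are not optimized. The construction for Theorem 5 can have very small margins.

The lower bounds cover decoders involving exponentials and logarithms only when their parameters have finite precision. Also, although the size bound is nearly optimal, a gap remains when there are no shared parameters. Transitivity then needs $n^{1/2-\varepsilon}$ bits per vertex, while storing descendant sets uses $n$.

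## 6 Conclusion

The conflict between guaranteed structure and compactness holds for every finite-precision or algebraic geometry. A compact model that matches vectors on hierarchies can guarantee acyclicity and nothing stronger. On general directed graphs, it cannot exclude any induced pattern of three or more vertices while matching vectors on the remaining graphs. A bias toward transitivity must therefore be soft if it is to cost nothing in capacity, and Gumbel boxes with binary codes attain that capacity up to a constant factor.

## A Counting One-Vertex Extensions

For $\theta\in\Theta$ and $w\in X^\ell$, the ways in which a new vertex can relate to $w$ form the set

$$\operatorname{Ext}(\theta,w)=\Big\{\big(R_\theta(x,w_j),R_\theta(w_j,x)\big)_{j\in[\ell]}:x\in X\Big\}.$$

Let $P(\ell)$ be the largest cardinality of such a set. Let $Q(\ell)$ be the number of different sets that occur as $\theta$ and $w$ vary. Note that $P$ is nondecreasing.

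We use two standard facts. A *cell* of a family of real polynomials is a connected component of a nonempty set on which they have prescribed signs in $\{-,0,+\}$. The implied constants are absolute.

**Fact 1** ([6, Chapter 7], extending [24]). *A family of $M$ polynomials of degree at most $D$ in $a$ variables has at most $(2MD)^{O(a)}$ cells.*

**Fact 2** (block elimination, [6, Chapter 14]). *Given $M$ polynomials of degree at most $D$ in $(x,z)\in\mathbb R^d\times\mathbb R^a$, there are $(2MD)^{O(d)}$ polynomials in $z$, of degree $(2D)^{O(d)}$, with the following property. On each of their cells, the set of sign vectors attained by the original polynomials as $x$ ranges over $\mathbb R^d$ does not depend on $z$.*

**Lemma 2.** *A finite model has $P(\ell)\le2^b$ and $Q(\ell)\le2^{\ell b+g}$. An algebraic model has*

$$\ln P(\ell)=O\big(d\ln(2\ell pD)\big),\qquad \ln Q(\ell)=O\big(d(\ell d+g)\ln(2\ell pD)\big).$$

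*Proof.* The finite case follows by counting parameters. In the algebraic case, membership of $x$ in $X$ and the $2\ell$ decoder values are determined by the signs of $(2\ell+1)p$ polynomials in $x$ and $z=(\theta,w)$. For fixed $z$, Fact 1 bounds $P(\ell)$. By Fact 2, $\operatorname{Ext}(\theta,w)$ is determined by the cell containing $z\in\mathbb R^{\ell d+g}$. Applying Fact 1 to these cells bounds $Q(\ell)$. □

## B From a Sample to the Whole Graph

**Lemma 3.** *Let the vertices of a graph $\Gamma$ be partitioned into $h\ge2$ layers $V_i$ of size $N$. Let $0<\gamma<1$, and suppose that*

$$\gamma^2m\ge\ell\ln(hN)+\ln Q(\ell),\qquad\text{where}\quad\ell=\big\lceil\gamma^{-2}\ln\big(2N\,P(hN)\big)\big\rceil.\tag{3}$$

*Let $S$ consist of $m$ independent uniform draws $S_i$ from each $V_i$. With probability at least $1-1/N$, the following implication holds. If the draws are distinct and $\Gamma[S]$ has an embedding with at most $\gamma hm^2$ errors, then $\Gamma$ has an embedding in which fewer than $3\gamma h^2N^2$ unordered pairs from different layers carry an error.*

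*Proof.* Given $\theta$, say that labeled vertices $(u,x)$ and $(v,y)$ *conflict* if assigning $x$ to $u$ and $y$ to $v$ produces an error on $(u,v)$ or $(v,u)$.

**Step 1: a property of the sample.** A *probe* $\pi$ for layer $i$ consists of a parameter $\theta$ and labeled vertices $(v_1,w_1),\dots,(v_\ell,w_\ell)$, with every $v_j\notin V_i$. Repetitions are allowed. For $u\in V_i$, let $c_\pi(u,x)$ be the fraction of these that conflict with $(u,x)$, and put

$$c_\pi^*(u)=\min_{x\in X}c_\pi(u,x).$$

The minimum exists because only finitely many values occur.

The function $c_\pi^*:V_i\to[0,1]$ is determined by $(v_1,\dots,v_\ell)$ and $\operatorname{Ext}(\theta,w)$. So there are at most $J=(hN)^\ell Q(\ell)$ such functions for each layer, and this collection does not depend on $S$. By Hoeffding's inequality [18] and (3), any one of them violates

$$\mathbb E_{u\in V_i}\,c_\pi^*(u)\le\mathbb E_{u\in S_i}\,c_\pi^*(u)+\gamma\tag{4}$$

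with probability at most $e^{-2\gamma^2m}\le J^{-2}$. Hence (4) holds for all layers and all probes, except with probability at most $h/J\le1/N$.

Fix such a sample with distinct draws, and an embedding $(\theta,\phi)$ of $\Gamma[S]$ with at most $\gamma hm^2$ errors. The parameter $\theta$ stays fixed from now on.

**Step 2: replacing one layer.** We maintain labeled sets $U_j\subseteq V_j$, initially $U_j=S_j$, and the cost

$$C=\sum_{j<j'}\ \Pr_{u\in U_j,\ v\in U_{j'}}\big[(u,\phi(u))\text{ and }(v,\phi(v))\text{ conflict}\big].$$

Initially $C\le\gamma h$. For $i=1,\dots,h$ in turn, we replace $U_i=S_i$ by all of $V_i$, with new labels.

Let $\mu$ choose a uniform $j\ne i$ and then a uniform vertex of $U_j$. For $u\in V_i$ and $x\in X$, let $c(u,x)$ be the probability that $(u,x)$ conflicts with $(v,\phi(v))$ for $v\sim\mu$. The terms of $C$ involving layer $i$ sum to

$$(h-1)\,\mathbb E_{u\in U_i}\,c(u,\phi(u)).$$

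As $(u,x)$ varies, its set of conflicting vertices in the support of $\mu$ takes at most $N\,P(hN)$ values. Draw $\ell$ vertices independently from $\mu$, with their current labels. Since $2N\,P(hN)e^{-2\gamma^2\ell}<1$, Hoeffding's inequality and a union bound show that some outcome is a probe $\pi$ with

$$|c_\pi(u,x)-c(u,x)|\le\gamma\qquad\text{for all }u\in V_i,\ x\in X.\tag{5}$$

Give each $u\in V_i$ a label $\phi'(u)$ minimizing $c_\pi(u,\cdot)$. By (5), (4) and (5) again,

$$
\begin{aligned}
\mathbb E_{u\in V_i}\,c(u,\phi'(u))
&\le\mathbb E_{u\in V_i}\,c^*_\pi(u)+\gamma\\
&\le\mathbb E_{u\in S_i}\,c^*_\pi(u)+2\gamma\\
&\le\mathbb E_{u\in S_i}\,c(u,\phi(u))+3\gamma.
\end{aligned}
$$

The probe depends on the sample, which is permitted because (4) holds for every probe. The replacement therefore increases $C$ by at most $3\gamma(h-1)$.

After all $h$ replacements, every vertex of $\Gamma$ is labeled and $C\le\gamma h+3\gamma h(h-1)<3\gamma h^2$. The number of conflicting pairs from different layers is $CN^2$. □

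## C Proof of Proposition 1

Implied constants here depend only on $\varepsilon$. Put $\gamma=\delta/(3h^2)$, with $\delta$ from (2). We have $L\le2n^{3/t}$, $100/\varepsilon\le t\le101/\varepsilon$ and $h\le n^{\varepsilon^2/2000}$. Therefore

$$1/\gamma=3t\,4^th^{t+2}L^2=O\big(n^{0.052\varepsilon+0.06\varepsilon}\big).$$

For large $n$ we thus have

$$1/\gamma\le n^{\varepsilon/8},\qquad N\ge4^tn^3,\qquad hN\le n^4.$$

We first verify (3). Let $\sigma\le n^{1-\varepsilon}$ be the size of $\mathcal M$, and apply Lemma 2.

- For a finite model, $\ell=O(\gamma^{-2}b\ln n)$ and $\ln Q(\ell)\le\ell b+g$.
- For an algebraic model, write $\lambda=\log_2(2pD)$. Then $\ell=O(\gamma^{-2}d\lambda\ln n)$. Since $d\lambda\le\sigma\le n$, we have $\ln\ell=O(\ln n)$, and so $\ln Q(\ell)=O\big((\ell d^2+dg)\lambda\ln n\big)$.

In both cases,

$$\ell\ln(hN)+\ln Q(\ell)=O(\gamma^{-2}\sigma\ln^2n).$$

On the other hand, $\gamma^4m\ge n^{1-\varepsilon/2}/(2h)$, which exceeds any constant multiple of $\sigma\ln^2n$ for large $n$. This proves (3).

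Two given draws coincide with probability at most $1/N$. Three given draws from different layers are collinear with probability at most $1/N$, since two of them determine the third. So $S$ is generic except with probability at most $n^3/N$. Genericity and the implication of Lemma 3 therefore hold together, except with probability at most

$$(n^3+1)/N\le2\cdot4^{-t}<0.01.$$

Suppose that both hold and that $\Gamma[S]$ has an embedding with at most $n^{2-\varepsilon}$ errors. For large $n$,

$$n^{2-\varepsilon}\le\gamma n^2/(4h)\le\gamma hm^2.$$

Lemma 3 then gives an embedding of $\Gamma$ in which fewer than $3\gamma h^2N^2=\delta N^2$ pairs from different layers carry an error. There are at least $\delta N^2$ rays, and no two share a pair. Some ray is therefore embedded without error. That ray induces $H$, contradicting the assumption that $\mathcal M$ cannot model $H$. □

## D Simulating Vectors with Gumbel Boxes

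*Proof of Theorem 5.* Identify the vertices with $[n]$ in any order. Scale the vectors so that $\mathbf s_u\cdot\mathbf t_v\ge1$ on edges. On non-edges, this product is at most zero. We construct a G-Box embedding in $r+3$ dimensions that predicts exactly the edges $(u,v)$ of $G$ with $u<v$. It uses a small number $\eta>0$ and a large number $\Lambda$, chosen in that order.

**Signal dimensions.** For $i\in[r]$, set $a_i(v)=(\mathbf s_v)_i$ and $c_i(v)=(\mathbf t_v)_i+Kv$. Also set $a_0=-\sum_{i\ge1}a_i$ and $c_0(v)=Kv$. Choose $K$ so large that every $c_i$ is positive and strictly increasing. Then

$$\sum_{i=0}^ra_i(u)c_i(v)=\mathbf s_u\cdot\mathbf t_v.$$

In dimension $i\in\{0,\dots,r\}$, give $v$ right endpoint $\eta a_i(v)$ and width $\Lambda/c_i(v)$.

As $w\to\infty$, we have $f(w)=\ln w+O(w^{-2})$. Also, $\psi(z)-\max(z,0)$ decays exponentially in $|z|$. If $u<v$, then $u^--v^-$ tends to $-\infty$ linearly in $\Lambda$. If $u>v$, it tends to $+\infty$, and the second argument of $f$ in (1) is $w_u+O(1)$. Hence, as $\Lambda\to\infty$,

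$$e_i(u,v)=\begin{cases}\Lambda^{-1}c_i(v)\,\psi\big(\eta a_i(v)-\eta a_i(u)\big)+O(\Lambda^{-2}),&u<v,\\[2pt] \ln\big(c_i(u)/c_i(v)\big)+o(1),&u>v.\end{cases}\tag{6}$$

Near zero, $\psi(z)=\tau\ln2+z/2+O(z^2)$. Define

$$Y(v)=\sum_{i=0}^rc_i(v)\big(\tau\ln2+\eta a_i(v)/2\big).$$

For $u<v$, the signal dimensions contribute

$$\Lambda^{-1}\Big(Y(v)-\tfrac\eta2\,\mathbf s_u\cdot\mathbf t_v+\xi_{uv}\Big)+O(\Lambda^{-2}),\tag{7}$$

where $\xi_{uv}=O(\eta^2)$ does not depend on $\Lambda$. Fix $\eta$ so small that all $|\xi_{uv}|\le\eta/8$.

**Correction dimensions.** Two further dimensions cancel $Y(v)$. Put $\omega=2\tau\ln2$. On $(0,\infty)$, the function $f$ is smooth and $f'>0$, and $f'(w)\sim1/w$ as $w\to\infty$.

The ratio $f'(w)/f'(w-\omega)$ is not constant on $(\omega,\infty)$. Indeed, it tends to one, and if it were identically one then $f'$ would be periodic, which is impossible for a positive function tending to zero. We can therefore choose $W_1,W_2>\omega$ and real $\kappa_1,\kappa_2$ with

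$$\sum_{j=1}^2\kappa_jf'(W_j)=-1,\qquad\sum_{j=1}^2\kappa_jf'(W_j-\omega)=0.$$

In correction dimension $j$, give $v$ the interval centered at zero of width $W_j+\kappa_jY(v)/\Lambda$. The second argument of $f$ in (1) is then

$$W_j-\omega+\kappa_j\frac{Y(u)+Y(v)}{2\Lambda}+O(\Lambda^{-2}).$$

By Taylor expansion, these two dimensions contribute

$$T_0-Y(v)/\Lambda+O(\Lambda^{-2}),\qquad T_0=\sum_{j=1}^2\big(f(W_j)-f(W_j-\omega)\big)>0.\tag{8}$$

**Threshold.** Set $T=T_0-\eta/(4\Lambda)$. By (7) and (8), an edge with $u<v$ has energy at most $T_0-3\eta/(8\Lambda)+O(\Lambda^{-2})$. A non-edge with $u<v$ has energy at least $T_0-\eta/(8\Lambda)-O(\Lambda^{-2})$. By (6) and (8), the energy of a pair with $u>v$ tends to a limit greater than $T_0$. For large $\Lambda$, therefore, $T>0$ and the pairs with energy below $T$ are exactly the edges with $u<v$.

For a DAG, take a topological order. For an arbitrary graph, apply the construction to an order and to its reverse, with the same $\eta$, $\Lambda$, $W_1$ and $W_2$, and hence the same $T$. Concatenate the two embeddings and let each code select one block. As in [29, Theorem 5], the minimum of the two energies predicts the union of the two edge sets, which is $\mathcal E$. □
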